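# Exactly normal versions of averages and quadratic forms of bounded random vectors, with exact tests for equal marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that, for random vectors with a known bound, asymptotic normality can be turned into exact normality by a small randomized correction that does not involve the unknown distribution. We construct a statistic that is exactly standard normal for every sample size $n$ and all martingale differences in the ball of radius $b$ of $\mathbb R^r$. For centered i.i.d. vectors whose dispersion matrix has eigenvalues in a fixed interval $[1,\rho]$, its mean squared distance from the standardized average is $O(b^2r(r+\log^2n)/n)$. No statistic with the same exactness has a better rate if $\log^2n\le r\le n/b^2$. Under the conditions of Peng and Schick on the second moments, their quadratic form has an exactly normal version if $b=o(n^{1/2})$, and for identity dispersion this requirement is necessary. As an application we obtain randomized tests for the equality of the marginals of a random pair that have exact size under arbitrary dependence. One of them is asymptotically equivalent to the Kolmogorov–Smirnov test calibrated with the true joint law, at every null law not concentrated on the diagonal.

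**Key words:** Pivot; similar test; quantile coupling; Lindeberg condition; increasing dimension; contiguous alternatives; testing for equal marginals.

## 1. Introduction

Let $\xi_1,\dots,\xi_n$ be $r$-dimensional random vectors whose euclidean norms $|\xi_j|$ are bounded by a known number $b\ge1$. The numbers $r$ and $b$ and the distribution may depend on $n$. Set $\tilde\xi_n=n^{-1/2}\sum_{j=1}^n\xi_j$. If the vectors are independent and identically distributed (i.i.d.), we write $\theta=E[\xi_1]$, $V=E[\xi_1\xi_1^\top]$ and

$$T_n=\frac{|\tilde\xi_n|^2-\operatorname{trace}(V)}{\sqrt{2\operatorname{trace}(V^2)}}.$$

Consider the conditions

$$\text{(A1)}\ \ \sup_{|u|=1}u^\top Vu=O(1),\qquad \text{(A2)}\ \ \operatorname{trace}(V^2)\to\infty,\qquad \text{(A3)}\ \ \frac{\operatorname{trace}(V)}{\operatorname{trace}(V^2)}=O(1).$$

Peng and Schick (2018, Theorem 2) prove $T_n\Longrightarrow N(0,1)$ under $\theta=0$, (A1)–(A3) and a Lindeberg condition. The latter holds for all distributions on the ball precisely when

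$$b=o(n^{1/2}).\tag{B}$$

Such limit theorems serve to test hypotheses described by many linear constraints, for example the equality of two marginal distributions. They give the size of a test only in the limit, and only for laws that meet their conditions. We ask whether the size can be made exact on the whole hypothesis at no asymptotic cost in power.

A *randomized statistic* is a measurable function of the data and of an independent random vector with a known law. We call it a *pivot* if it has the same law for all martingale difference sequences $\xi_1,\dots,\xi_n$ bounded by $b$. These include all centered i.i.d. sequences in the ball, whatever their dispersion matrix. Our first result says that the standardized average is close to a pivot.

**Theorem 1.** *For all $n\ge2$, $r$ and $b$ there is a pivot $Z_n$ with law $N(0,I_r)$ and the following property. If the vectors are i.i.d., $\theta=0$ and the eigenvalues of $V$ lie in $[1,\rho]$, then*

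$$E[|Z_n-V^{-1/2}\tilde\xi_n|^2]\le C\,\frac{b^2r(r+\log^2n)}{n},\tag{1.1}$$

*where $C$ depends on $\rho$ only.*

The next theorem shows that this rate is optimal for $\log^2n\le r\le n/b^2$.

**Theorem 2.** *Let the vectors be i.i.d. with $\theta=0$ and $V=I_r$, and let $Z_n$ be an $r$-dimensional randomized statistic.*

(a) *If $Z_n$ is a pivot and $b^2r\ge2$, then $E[|Z_n-\tilde\xi_n|^2]\ge\min\{r/2,\ b^2r^2/(8n)\}$.*

(b) *If $Z_n$ merely has the same law for all centered i.i.d. sequences bounded by $b$, then $E[|Z_n-\tilde\xi_n|^2]\ge r-n/b^2$.*

The quadratic form can be made exact in much higher dimensions than the vector itself.

**Theorem 3.** *Suppose (B) holds. Then there are pivots $Z_n$ with law $N(0,1)$ such that*

$$\Phi(Z_n)-\Phi(T_n)=o_p(1)\tag{1.2}$$

*whenever the vectors are i.i.d. and (A1)–(A3) hold. Here $\Phi$ is the standard normal distribution function and $\theta$ is arbitrary. If $\theta=0$, then $Z_n-T_n=o_p(1)$.*

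**Theorem 4.** *Let the vectors be i.i.d. with $\theta=0$ and $V=I_r$. If pivots $Z_n$ with law $N(0,1)$ satisfy $Z_n-T_n=o_p(1)$, then (B) holds.*

These theorems are proved in Section 7, with the help of four lemmas collected in Section 6. Section 2 explains the construction in one dimension. Section 3 relates the results to earlier work and states their limitations. Section 4 computes the power. Section 5 contains the exact tests for equal marginals.

## 2. A first example

Let $X_1,\dots,X_n$ be i.i.d. in $[0,1]$ with variance $\sigma^2$, and suppose we want to test whether their mean is $\mu$. A familiar exact test replaces $X_j$ by a Bernoulli variable with success probability $X_j$; see Schlag (2008). This inflates the variance to $\mu(1-\mu)$. For uniform data it triples the required sample size.

To avoid this loss, pick $0<\sigma_0\le1/2$ and an integer $k$ of order $\log n$, and set

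$$y_j=\frac{X_j-\mu}{\hat\sigma_j\sqrt{n+k+1-j}}.$$

Here $\hat\sigma_j\ge\sigma_0$ estimates $\sigma$ from $X_1,\dots,X_{j-1}$. Draw one standard normal variable $W_n$ and solve, for $j=n,\dots,1$,

$$\Phi(W_{j-1})-y_j\chi_j(W_{j-1})\phi(W_{j-1})=\Phi(W_j).\tag{2.1}$$

In this equation $\phi=\Phi'$, and $\chi_j$ is a fixed cutoff function that makes the left-hand side increasing.

Suppose $W_j$ is standard normal given $X_1,\dots,X_j$. Then $W_{j-1}$ has conditional distribution function $\Phi-y_j\chi_j\phi$. This is affine in $y_j$, so under the hypothesis it averages to $\Phi$. Hence $Z_n=W_0$ is exactly standard normal.

On the other hand, (2.1) says that $W_{j-1}$ is close to $(1-y_j^2/2)W_j+y_j$, and these approximations telescope. Theorem 1 gives

$$Z_n=\sqrt n(\bar X_n-\mu)/\sigma+O_p(n^{-1/2}\log n)$$

under the hypothesis if $\sigma\ge\sigma_0$. The test based on $Z_n$ then has the local power of the $t$-test. Its size is exact for every law on $[0,1]$ with mean $\mu$, even if $\sigma<\sigma_0$.

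## 3. Discussion of the results

Uniformly bounded constraint functions give $b^2=O(r)$. Since $V=I_r$ forces $b^2\ge r$, Theorems 1–4 yield two different thresholds for this case.

**Corollary 1.** *Let the vectors be i.i.d. with $\theta=0$, $V=I_r$, $r\to\infty$ and $b^2=O(r)$.*

(a) *Standard normal pivots with $E[|Z_n-\tilde\xi_n|^2]=o(r)$ exist if and only if $r=o(n^{1/2})$.*

(b) *Standard normal pivots with $Z_n-T_n=o_p(1)$ exist if and only if $r=o(n)$.*

The range in (b) is the one in which Peng and Schick (2018, Corollary 3(b)) obtain asymptotic normality from $E[|\xi_1|^4]=O(r^2)$.

**Remark 1.** Romano and Wolf (2000) construct intervals for a bounded mean that are conservative for every $n$ and asymptotically efficient. Austern and Mackey (2022) obtain bounds of this kind by Gaussian approximation, and Voráček and Orabona (2025) obtain short conservative intervals by betting. These results bound the error probability. Ours determine the whole null law, and they allow the dimension to grow. Zhang, Ramdas and Wang (2024) study when exactly uniform p-values exist for composite hypotheses, mainly convex polytopes. We know of no earlier pivot that is asymptotically equivalent to the standardized average.

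**Remark 2.** The ingredients of (2.1) have a history. Read forwards, it is a discrete hedge of a digital option, the device behind the game-theoretic central limit theorem of Shafer and Vovk (2001). Repeated multiplication of a density by affine factors is the linear-tilt localization of Chen and Eldan (2022). Restandardizing by a quantile transformation after each step is the idea of posterior matching (Shayevitz and Feder, 2011). The affine structure in Lemma 4 below is a sequential relative of Hoeffding's (1977) description of the unbiased estimators of zero under moment constraints.

**Remark 3.** For $V=I_r$, a coupling of $\tilde\xi_n$ with a normal vector that may use the law of $\xi_1$ has mean squared error of order $b^2r/n$, up to logarithms. See Zhai (2018), whose proof also proceeds one summand at a time, and Eldan, Mikulincer and Zhai (2020). Theorems 1 and 2 show that a single coupling can serve all laws. For $r\le n/b^2$ the price is a factor $r$, again up to logarithms.

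**Remark 4.** Let $\mathscr R_n$ be the empirical likelihood for the constraint $\theta=0$. For a fixed law as in Theorem 1 one has $-2\log\mathscr R_n=\tilde\xi_n^\top V^{-1}\tilde\xi_n+O_p(n^{-1/2})$; see Owen (2001). Thus $-2\log\mathscr R_n$ is within $O_p(n^{-1/2}\log n)$ of the exactly chi-square variable $|Z_n|^2$.

**Remark 5.** A known bound is indispensable. Letting $b\to\infty$ in Theorem 2(b) shows that without one an exact statistic predicts $\tilde\xi_n$ no better than zero does. This agrees with Bahadur and Savage (1956).

Randomization can be traded for slight conservatism. Let $p_n$ be uniform under the hypothesis and let $0<\eta<1$. By Markov's inequality, the nonrandomized test that rejects when $P(p_n\le(1-\eta)\alpha\mid\text{data})\ge1-\eta$ has level $\alpha$. If $p_n-\pi_n=o_p(1)$ under a null law for a function $\pi_n$ of the data, this test agrees with $\mathbf 1[\pi_n\le(1-\eta)\alpha]$ with probability tending to one.

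**Remark 6.** For $r<\log^2n$ a logarithmic gap remains between Theorems 1 and 2. Theorems 2(a) and 4 use exactness for martingale differences, and we do not claim them for statistics that are exact only for i.i.d. data. Our tuning constants are chosen to simplify the proofs. We have not studied the power in small samples.

## 4. Behavior under alternatives

An approximation with error $o_p(1)$ persists under contiguous alternatives. Theorem 3 needs no contiguity, and it gives the power against every $\theta$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Corollary 2.** *Let the vectors be i.i.d. and suppose (A1)–(A3) and (B) hold. Then the pivot of Theorem 3 satisfies*

$$P(Z_n>z_\alpha)=\Phi\Big(\frac{n|\theta|^2}{\sqrt{2\operatorname{trace}(V^2)}}-z_\alpha\Big)+o(1).\tag{4.1}$$

*Proof.* The vectors $\xi_j-\theta$ satisfy the same conditions with the bound $2b$, and centering changes $\operatorname{trace}(V^2)$ by $O(1)$. By Theorem 3 their quadratic form is asymptotically standard normal. Expansion (7.3) below, applied to the centered and to the original vectors, now gives (4.1) with $T_n$ in place of $Z_n$, for every $\alpha$. The claim follows from (1.2). □

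## 5. Testing for equal marginals

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be random pairs. Our null hypothesis is

(H) For each $j$, the variables $X_j$ and $Y_j$ have the same conditional law given the earlier pairs.

For independent copies of a pair $(X,Y)$ with marginal distribution functions $F$ and $G$, this means $F=G$. Nothing is assumed about ties or about the dependence within a pair. Under (H) the variables $a(X_j)-a(Y_j)$ are martingale differences for every bounded $a$.

The null laws of the usual statistics depend on the joint law of the pair. They are therefore calibrated asymptotically, or by permutations that are exact under the stronger hypothesis of exchangeability; see Quessy and Éthier (2012) and Bugni, Bunting and Ren (2024).

We first treat $K_n=\sqrt n\sup_t|\mathbb F_n(t)-\mathbb G_n(t)|$, where $\mathbb F_n$ and $\mathbb G_n$ are the marginal empirical distribution functions. For a given null law let $L_n$ be the distribution function of $K_n$. Then $\pi_n=1-L_n(K_n)$ is the p-value one would use if that law were known.

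**Theorem 5.** *There are randomized statistics $p_n$ with the following properties.*

(a) *Under (H), $p_n$ is uniformly distributed on $[0,1]$ for every $n$.*

(b) *If the pairs are i.i.d. from a fixed law with $F=G$ and $P(X\ne Y)>0$, then $p_n-\pi_n=o_p(1)$. This also holds under alternatives contiguous to this law.*

(c) *If the pairs are i.i.d. from a fixed law with $F\ne G$, then $p_n=o_p(1)$.*

*Proof.* Let $m=2\lceil\sqrt n\,\rceil$ and $k=\lceil\log n\rceil$. Call the first $m$ pairs the pilot sample. Define the half-lines $I_l=\{x:\mathbb F_m(x)\le l/k\}$, $l=1,\dots,k$. Let $w_j$ be the vector with coordinates $\mathbf 1[X_j\in I_l]-\mathbf 1[Y_j\in I_l]$. Let $\hat V$ and $\bar V$ be the averages of $w_jw_j^\top$ over $j\le m$ and over $j>m$, and set $\Sigma=\hat V+k^{-2}I$.

Apply Lemma 3 of Section 6 to

$$x_j=(n-m)^{-1/2}\Sigma^{-1/2}w_j,\quad j>m,\qquad\text{with}\quad\delta=\frac{k^{3/2}}{\sqrt{n-m}},\quad\epsilon=\frac1{4k^3}.$$

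For the finitely many $n$ for which this is not possible, let $p_n$ be an independent uniform variable. Under (H) the resulting vector $Z$ is standard normal and independent of the pilot sample. Let $K^*$ be the largest absolute coordinate of $\Sigma^{1/2}Z$. Its conditional distribution function $L_\Sigma$ is known and continuous. Hence $p'=1-L_\Sigma(K^*)$ is uniform and independent of the pilot sample.

Next, choose $t$ and a sign $s$ to maximize $s(\mathbb F_{m/2}(t)-\mathbb G_{m/2}(t))$. Form $s(\mathbf 1[X_j\le t]-\mathbf 1[Y_j\le t])$ for $m/2<j\le m$, and replace the zeros by independent random signs. Under (H) this produces independent random signs. Their randomized one-sided binomial p-value $p''$ is thus uniform and independent of $p'$. Set

$$p_n=p''\ \text{ if }p''\le1/n,\qquad p_n=1/n+(1-1/n)p'\ \text{ otherwise}.$$

This proves (a). In case (c) the conditional mean of the signs tends to $\sup|F-G|>0$. Hoeffding's inequality then gives $P(p''\le1/n)\to1$, which proves (c).

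For (b) it suffices to treat $p'$. We use the fact that half-lines and quadrants form Donsker classes. Each entry of $w_jw_j^\top$ is a signed sum of four indicators of quadrants, so the euclidean norm of $\hat V-\bar V$ is $O_p(k/\sqrt m)$. Hence, with probability tending to one, the eigenvalues of $\Sigma-\bar V$ lie in $[k^{-2}/2,\,2k^{-2}]$. Those of $\Sigma$ are at most $2k$. On this event the matrix

$$I-\sum_jx_jx_j^\top=\Sigma^{-1/2}(\Sigma-\bar V)\Sigma^{-1/2}$$

has no eigenvalue below $\epsilon$, so no stopping occurs in Lemma 3. In the notation of that lemma, the conditional mean of $|\Sigma^{1/2}AW|^2$ given the data is then $\operatorname{trace}(\Sigma-\bar V)\le2/k$. Doob's inequality gives $M=O_p(k^{3/2})$, so the bound (6.4) is $O_p(k^{12}n^{-1/2})$. Consequently

$$\Big|\Sigma^{1/2}Z-(n-m)^{-1/2}\sum_{j>m}w_j\Big|=o_p(1).$$

Every half-line $(-\infty,t]$ is contained in some $I_l$ whose $F$-measure exceeds $F(t)$ by at most $1/k+2\sup|\mathbb F_m-F|$. Asymptotic equicontinuity of the two marginal empirical processes therefore gives $K^*-K_n'=o_p(1)$, where $K_n'$ is the Kolmogorov–Smirnov statistic of the last $n-m$ pairs. We also have $K_n'-K_n=o_p(1)$.

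Now $K_n$ converges in law to the supremum norm of a tight centered Gaussian process, which is nonzero because $P(X\ne Y)>0$. The law of such a norm can have an atom only at the left end of its support (Tsirel'son, 1975). That end is zero and is not an atom, so the limiting distribution function $L$ is continuous. Since $K_n'$ is independent of the pilot sample, we obtain $\sup|L_\Sigma-L|=o_p(1)$. Thus both $p'$ and $\pi_n$ equal $1-L(K_n)+o_p(1)$. Contiguity gives the last claim. □

We turn to tests of chi-square type. Let $v(x)$ have the coordinates $\sqrt2\cos(\pi lx)$, $l=1,\dots,r$.

**Corollary 3.** *Let the pairs take values in $[0,1]^2$, and let $r\to\infty$ and $r=o(n)$. The statistic $Z_n$ of Theorem 3, computed from $\xi_j=v(X_j)-v(Y_j)$ with $b^2=8r$, is standard normal under (H). Suppose the pairs are i.i.d. with uniformly bounded marginal densities, and their law converges in total variation to a law with $P(X\ne Y)>0$. Then (1.2) and (4.1) hold.*

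*Proof.* If the densities are bounded by $B$, the eigenvalues of $V$ are at most $4B$. For $x,y\in(0,1)$ we have $|v(x)-v(y)|^2/r\to2\cdot\mathbf 1[x\ne y]$ boundedly. Hence $\operatorname{trace}(V)/r\to2P(X\ne Y)$. Now (A2) and (A3) follow from $\operatorname{trace}(V^2)\ge\operatorname{trace}^2(V)/r$. □

**Remark 7.** Append $r$ independent random signs to each $\xi_j$. Then $r\le\operatorname{trace}(V^2)\le(16B^2+1)r$, and (4.1) holds uniformly over all joint laws with marginal densities $f,g\le B$. Suppose the cosine coefficients of $f-g$ satisfy $\sum_ll^{2s}\theta_l^2\le1$ with $s>1/4$, and take $r=\lceil n^{2/(4s+1)}\rceil$. If $\int(f-g)^2\ge cn^{-4s/(4s+1)}$, then $n|\theta|^2/\sqrt r\ge c-1+o(1)$. So the exact test attains Ingster's (1993) optimal separation rate under arbitrary dependence.

Peng and Schick (2018, Section 6) transform the data by the pooled empirical distribution function before applying $v$, and they standardize by the empirical second moment matrix. Let $S_n$ be their quadratic form. They assume that the pairs are i.i.d. from a fixed law, that $F=G$ is continuous, and that

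$$\inf\{E[(a(X)-a(Y))^2]:\ E[a(X)]=0,\ E[a^2(X)]=1\}>0.$$

Put $w_j=v(F(X_j))-v(F(Y_j))$, $\Lambda=E[w_1w_1^\top]$ and $\xi_j=\Lambda^{-1/2}w_j$. They show that the eigenvalues of $\Lambda$ are bounded and bounded away from zero. They also show $S_n=|\tilde\xi_n|^2+o_p(r^{1/2})$ if $r\to\infty$ and $r^4=o(n)$.

**Corollary 4.** *Let $r\to\infty$ and $r^4=o(n)$. There are randomized statistics $Z_n$ that are standard normal under (H) and satisfy $Z_n=(S_n-r)/\sqrt{2r}+o_p(1)$ under the assumptions just listed.*

*Proof.* Let $m=\lceil n^{3/4}\rceil$. Define $\hat w_j$ like $w_j$ with $\mathbb F_m$ in place of $F$, and let $\hat\Lambda$ be the average of $\hat w_j\hat w_j^\top$ over $j\le m$. For $j>m$ set $\hat\xi_j=\hat\Lambda^{-1/2}\hat w_j$ if $\hat\Lambda$ has no eigenvalue below $1/r$, and $\hat\xi_j=0$ otherwise. Under (H) these are martingale differences bounded by $\sqrt8\,r$. Let $Z_n$ be the pivot of Theorem 3 computed from them.

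Write $\|\cdot\|$ for the euclidean norm of a matrix. Let $a$ and $a'$ be random vectors, let $d=E[|a'-a|^2]$, and let $\lambda$ be the largest eigenvalue of $E[aa^\top]$. The Cauchy–Schwarz inequality gives

$$\|E[a'a'^\top]-E[aa^\top]\|\le d+2\sqrt{\lambda d}.\tag{5.1}$$

As $|v'|^2\le2\pi^2r^3$, the functions defining $\hat w_j$ and $w_j$ differ uniformly by $O_p((r^3/m)^{1/2})=o_p(1)$. The average of $w_jw_j^\top$ over $j\le m$ is within $O_p(r/\sqrt m)$ of $\Lambda$. So (5.1), applied to the empirical measure, gives $\|\hat\Lambda-\Lambda\|=o_p(1)$.

Given the first $m$ pairs, $\hat\xi_j-\xi_j$ is therefore centered with second moment $o_p(1)$. By (5.1) the conditional dispersion matrix of $\hat\xi_j$ is within $o_p(1)$ of $I_r$. Its trace is thus $r+o_p(r^{1/2})$, and so is the trace of its square. The normalized sums over $j>m$ of $\hat\xi_j$ and of $\xi_j$ differ by $o_p(1)$, so their squared norms differ by $o_p(r^{1/2})$.

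Now apply Theorem 3 conditionally, along subsequences on which these conditional quantities converge almost surely. Finally, (7.3) and the variance bound following it show that omitting $m=o(n)$ of the $\xi_j$ changes $T_n$ by $o_p(1)$. □

## 6. Auxiliary lemmas

In this section $C$ denotes absolute constants. Fix $0<\delta\le1/4$. For $w\in\mathbb R^r$ set

$$\chi(w)=\min\{1,(2-4\delta|w|)_+\},\qquad a(w)=\chi(w)w-\nabla\chi(w),$$

with $\nabla\chi=0$ where it is undefined. If $|y|\le\delta$, then $|y^\top a(w)|\le1/2+4\delta^2\le3/4$.

We define a map $\Psi_y$ for $|y|\le\delta$. Let $\Psi_0$ be the identity. Otherwise write $y=su$ with $s=|y|$, and $w=w'+tu$ with $w'\perp u$. Set $\Psi_y(w)=w'+\tau u$, where $\tau$ solves

$$\Phi(\tau)-s\chi(w'+\tau u)\phi(\tau)=\Phi(t).\tag{6.1}$$

The left-hand side is a distribution function in $\tau$ with the positive density $\phi(\tau)(1+y^\top a(w'+\tau u))$. Hence $\tau$ exists and is unique.

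**Lemma 1.** (a) *If $W$ is standard normal, then $\Psi_y(W)$ has density $1+y^\top a$ with respect to $N(0,I_r)$.*

(b) *One has $\Psi_y(w)=w+\lambda y$ with $0\le\lambda\le2$. With $q=|y|+|y^\top w|$ and $J=\mathbf 1[|w|>1/(8\delta)]$,*

$$|\lambda-1|\le C(q+J),\qquad|\lambda-1+y^\top w/2|\le C(q^2+J).\tag{6.2}$$

*Proof.* Part (a) follows by conditioning on the component of $W$ orthogonal to $u$.

For (b) we may assume $y\ne0$, taking $\lambda=1$ otherwise. By (6.1) we have $\tau=t+\lambda s$ with $\lambda\ge0$. Dividing (6.1) by $s\phi(\tau)$ gives

$$\int_0^\lambda\exp(\tau sz-s^2z^2/2)\,dz=\chi(\Psi_y(w)).\tag{6.3}$$

If $\lambda>0$, then $\chi$ is positive at both $w$ and $\Psi_y(w)$. So $[t,\tau]$ lies in $(-1/(2\delta),1/(2\delta))$. The exponent in (6.3) is $sz$ times a point of this interval and is thus at least $-z/2$. This gives $2(1-e^{-\lambda/2})\le1$ and $\lambda\le2$, which implies (6.2) when $J=1$.

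If $J=0$, then $q\le1$ and $|\Psi_y(w)|\le1/(8\delta)+2\delta\le1/(4\delta)$. The right-hand side of (6.3) is then 1, and the exponent is $zy^\top w+O(s^2)$. Hence $\lambda+\lambda^2y^\top w/2=1+O(q^2)$. This yields first $\lambda=1+O(q)$ and then the second bound. □

**Lemma 2.** *Let $y_1,\dots,y_n$ be martingale differences for a filtration $(\mathcal F_j)$, with $|y_j|\le\delta_j\le1/4$ for constants $\delta_j$. Let $W_n$ be standard normal and independent of $\mathcal F_n$. Set $W_{j-1}=\Psi_{y_j}(W_j)$, the map being formed with $\delta_j$. Then each $W_j$, $0\le j\le n$, is standard normal and independent of $\mathcal F_j$.*

*Proof.* Assume the claim for $j$. Given $\mathcal F_j$, the vector $W_{j-1}$ has density $1+y_j^\top a$ with respect to $N(0,I_r)$. The conditional mean of this density given $\mathcal F_{j-1}$ is 1. □

Part (b) of the next lemma is deterministic, so it also applies under alternatives.

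**Lemma 3.** *Let $0<\epsilon<1$ and $0<\delta\le\sqrt\epsilon/4$. There is a measurable function $Z$ of vectors $x_1,\dots,x_n,W\in\mathbb R^r$ with $|x_j|\le\delta$ that has the following properties.*

(a) *If the $x_j$ are martingale differences for $(\mathcal F_j)$ and $W$ is standard normal and independent of $\mathcal F_n$, then $Z$ is standard normal and independent of $\mathcal F_0$.*

(b) *Put $s_j=\sum_{i\le j}x_i$, $\Gamma_j=I_r-\sum_{i\le j}x_ix_i^\top$ and $M=1+|W|+\max_j|s_j|$. Let $\nu$ be the first $j$ for which $\Gamma_j$ has an eigenvalue below $\epsilon$, with $\nu=n$ if there is none. There is a matrix $A$, depending only on the $x_j$, such that $AA^\top=\Gamma_\nu$ and*

$$|Z-s_\nu-AW|\le C_0\,\delta rM^2/\epsilon^2\tag{6.4}$$

*whenever the right-hand side is at most 1. Here $C_0$ is an absolute constant.*

*Proof.* Let $A_0=I_r$. For $j\le\nu$ set

$$y_j=A_{j-1}^{-1}x_j,\qquad c_j=\frac1{1+\sqrt{1-|y_j|^2}},\qquad A_j=A_{j-1}(I_r-c_jy_jy_j^\top).$$

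We have $(I_r-c_jy_jy_j^\top)^2=I_r-y_jy_j^\top$. By induction, $A_jA_j^\top=\Gamma_j$ and $|y_j|\le|x_j|/\sqrt\epsilon\le1/4$. In particular $\Gamma_\nu$ is positive definite, and so $\sum_{j\le\nu}|y_j|^2\le r/\epsilon$.

Put $y_j=0$ for $j>\nu$. Run the recursion of Lemma 2 with $\delta_j=\delta/\sqrt\epsilon$ and $W_n=W$, and let $Z=W_0$ and $A=A_\nu$. Lemma 2 gives (a).

For $j\le\nu$ we have, with $\lambda_j$ as in Lemma 1,

$$A_{j-1}W_{j-1}=A_jW_j+x_j+(\lambda_j-1+c_jy_j^\top W_j)x_j.\tag{6.5}$$

Since $c_j=1/2+O(|y_j|^2)$, the last term has norm at most $C\delta|y_j|^2(1+|W_j|)^2$ if $|W_j|\le\sqrt\epsilon/(8\delta)$.

Assume the right-hand side of (6.4) is at most 1. We show $|W_j|\le2M/\sqrt\epsilon$ by backward induction, starting from $W_\nu=W$. Suppose this holds for the indices $j,\dots,\nu$. For $C_0\ge16$ the preceding bound applies to them. The corresponding last terms in (6.5) then have total norm at most $9C\delta rM^2/\epsilon^2$, which is at most 1 for $C_0\ge9C$. Summing (6.5) gives

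$$|A_{j-1}W_{j-1}|\le|W|+2\max_i|s_i|+1\le2M,$$

which completes the induction. The sum over all $j\le\nu$ gives (6.4). □

**Lemma 4.** *Let the $\xi_j$ be i.i.d. with $\theta=0$ and $V=I_r$, and let $(\mathcal F_j)$ be their filtration. Let $Z$ be a pivot, $B$ a Borel set and $M_j=P(Z\in B\mid\mathcal F_j)$. Then $M_j=M_{j-1}+a_j^\top\xi_j$ with an $\mathcal F_{j-1}$-measurable vector $a_j$ satisfying $b|a_j|\le M_{j-1}$.*

*Proof.* Let $Q$ be the law of $\xi_1$. Let $h(x)$ be the probability of $Z\in B$ when $\xi_1,\dots,\xi_{j-1}$ are held fixed, $\xi_j$ is set to $x$, and the later vectors are drawn from $Q$. Drawing $\xi_j$ from a centered law $Q'$ on the ball that depends on the past preserves the martingale property. Hence

$$E\Big[\int h\,d(Q'-Q)\Big]=0.\tag{6.6}$$

Set $a_j=\int xh(x)\,Q(dx)$ and $g(x)=h(x)-M_{j-1}-a_j^\top x$. The function $g$ is bounded, and it is orthogonal in $L_2(Q)$ to the affine functions. So $Q'=(1+cg)Q$ is admissible for small $c>0$, and (6.6) gives $E[\int g^2\,dQ]=0$. This is the first claim.

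For $|x_0|\le b$ and $0\le c\le1/(1+b^2)$, the measure

$$Q_c(dx)=\big(1-c(1+x_0^\top x)\big)Q(dx)+c\,\delta_{x_0}(dx)\tag{6.7}$$

is a centered law on the ball. On the event $b|a_j|>M_{j-1}$ take $Q'=Q_c$ with $c>0$ and $x_0=-ba_j/|a_j|$. Elsewhere take $Q'=Q$. On that event

$$\int h\,d(Q'-Q)=c\,(h(x_0)-M_{j-1}+b|a_j|)>0.$$

By (6.6) the event has probability zero. □

## 7. Proof of the theorems

Let $(\mathcal F_j)$ be the filtration of the $\xi_j$. We write $\|A\|$ for the euclidean norm of a matrix and $\|Y\|_2=E[|Y|^2]^{1/2}$.

**Proof of Theorem 1.** Let $k=\lceil512\,b^2(r+\log n)\rceil$ and $N_j=n+k+1-j$. Split $\{1,\dots,n\}$ into the blocks $\{1\}$ and $\{j:2^l<j\le2^{l+1}\}$, $l\ge0$. Put $A_1=I_r$, and on the block with index $l$ put

$$A_j=g\Big(2^{-l}\sum_{i\le2^l}\xi_i\xi_i^\top\Big),\qquad g(x)=\max(x,1)^{-1/2},$$

where $g$ acts on the eigenvalues. Set $\eta_j=A_j\xi_j$, $y_j=\eta_j/\sqrt{N_j}$ and $\delta_j=b/\sqrt{N_j}$. Let $Z_n=W_0$ be the result of the recursion in Lemma 2. By that lemma $Z_n$ is a standard normal pivot.

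Now let the vectors be as in the theorem, and let $C$ denote constants depending on $\rho$. Symmetric matrices $S$ and $S'$ with orthonormal eigenpairs $(\alpha_i,u_i)$ and $(\alpha_l',u_l')$ satisfy

$$\|g(S)-g(S')\|^2=\sum_{i,l}(g(\alpha_i)-g(\alpha_l'))^2(u_i^\top u_l')^2\le\|S-S'\|^2.$$

Since $g(V)=V^{-1/2}$ and $E[|\xi_1|^4]\le\rho b^2r$, we obtain

$$E[\|A_j-V^{-1/2}\|^2]+E[\|A_jVA_j-I_r\|^2]\le Cb^2r/j.\tag{7.1}$$

Let $\lambda_j,q_j,J_j$ be the quantities of Lemma 1 at step $j$. Given $\mathcal F_j$, the vector $W_j$ is standard normal. So the conditional means of $q_j^2$ and $q_j^4$ are at most $C|y_j|^2$ and $C|y_j|^4$. That of $J_j$ is at most $2^{r/2}\exp(-N_j/(256b^2))\le n^{-2}$.

Define

$$e_j=\sqrt{N_j}\,W_{j-1}-\sqrt{N_j-1}\,W_j-\eta_j=(\sqrt{N_j}-\sqrt{N_j-1})W_j+(\lambda_j-1)\eta_j.$$

Summation gives $\sqrt{n+k}\,Z_n=\sqrt k\,W_n+\sum_j\eta_j+\sum_je_j$. The vectors $\eta_j-V^{-1/2}\xi_j$ are orthogonal, so (7.1) yields

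$$\sqrt n\,\|Z_n-V^{-1/2}\tilde\xi_n\|_2\le2\sqrt{kr}+Cb\sqrt{r\log n}+\Big\|\sum_je_j\Big\|_2.$$

It remains to bound the last term by $Cb\sqrt r\log n$.

For $j$ in a block $\{p+1,\dots,p'\}$ let $\mathcal G_j$ be generated by $\mathcal F_p$, $W_{p'}$ and $\xi_{j+1},\dots,\xi_{p'}$. Then $A_j$ and $W_j$ are $\mathcal G_j$-measurable. Moreover $\xi_j$ is independent of $\mathcal G_j$, because $W_{p'}$ is independent of $\mathcal F_{p'}$. Put $\bar e_j=E[e_j\mid\mathcal G_j]$. Within a block the vectors $e_j-\bar e_j$ are backward martingale differences, and (6.2) gives

$$\|e_j-\bar e_j\|_2^2\le E[(\lambda_j-1)^2|\eta_j|^2]\le Cr(b^2/N_j+n^{-2}).$$

There are $O(\log n)$ blocks, and $\sum_j1/N_j\le\log n$. Orthogonality within blocks and the Cauchy–Schwarz inequality across blocks give $\|\sum_j(e_j-\bar e_j)\|_2\le Cb\sqrt r\log n$.

With $R_j=\lambda_j-1+y_j^\top W_j/2$ we have

$$\bar e_j=\Big(\sqrt{N_j}-\sqrt{N_j-1}-\frac1{2\sqrt{N_j}}\Big)W_j+\frac{(I_r-A_jVA_j)W_j}{2\sqrt{N_j}}+E[R_j\eta_j\mid\mathcal G_j].$$

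Every unit vector $u$ satisfies $E[(u^\top\eta_j)^2\mid\mathcal G_j]\le\rho$. So the squared length of the last term is at most $\rho E[R_j^2\mid\mathcal G_j]$. By (6.2), $E[R_j^2]\le C(b^2r/N_j^2+n^{-2})$. Together with (7.1) this shows

$$\|\bar e_j\|_2\le C\Big(\frac{\sqrt r}{N_j^{3/2}}+\frac{b\sqrt r}{\sqrt{jN_j}}+\frac{b\sqrt r}{N_j}+\frac1n\Big).$$

These bounds sum to at most $Cb\sqrt r\log n$. This proves (1.1). □

**Proof of Theorem 2.** (a) Let $D\in\mathcal F_{j-1}$ and $H=D\cap\{Z_n\in B\}$. Lemma 4 gives $E[\xi_j\mathbf 1_H]=E[a_j\mathbf 1_D]$, and hence $|E[\xi_j\mathbf 1_H]|\le P(H)/b$. This inequality extends to finite disjoint unions of such events, and then to the $\sigma$-field they generate. Thus

$$|E[\xi_j\mid\mathcal F_{j-1},Z_n]|\le1/b.$$

Let $Y$ be the sum of the last $k$ vectors and let $\mathcal G$ be generated by $\mathcal F_{n-k}$ and $Z_n$. Then $|E[Y\mid\mathcal G]|\le k/b$. As $\sqrt n(\tilde\xi_n-Z_n)-Y$ is $\mathcal G$-measurable,

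$$nE[|Z_n-\tilde\xi_n|^2]\ge E[|Y-E[Y\mid\mathcal G]|^2]\ge kr-k^2/b^2.$$

The choice $k=\min\{n,\lfloor b^2r/2\rfloor\}$ proves (a).

(b) For i.i.d. vectors with the law (6.7), the probability of $Z_n\in B$ is a constant polynomial in $c$. Its derivative at zero is a nonnegative term, coming from the point mass, minus $E[\mathbf 1[Z_n\in B]\sum_j(1+x_0^\top\xi_j)]$. The last expectation is therefore nonnegative for all $B$ and all $|x_0|\le b$. This means $|E[\tilde\xi_n\mid Z_n]|\le\sqrt n/b$, and (b) follows as before. □

**Proof of Theorem 3.** Let $\beta=b/\sqrt n$, $m=\lceil\beta n\rceil$, $\epsilon=\beta^{1/10}$ and $\delta=\beta^{1/2}$. For the finitely many $n$ that violate $2\le m<n$ or the requirements of Lemma 3, let $Z_n$ be an independent standard normal variable. Otherwise let $\hat\sigma^2$ be the larger of 1 and the average of $(\xi_i^\top\xi_j)^2$ over $i<j\le m$.

We use the martingale of Peng and Schick (2018) with an estimated scale. For $j\ge m$ put

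$$D_j=\frac{\sqrt2}{n\hat\sigma}\sum_{m<i\le j}\xi_i,\qquad Q_j=\sum_{m<i\le j}D_{i-1}^\top\xi_i,\qquad[Q]_j=\sum_{m<i\le j}(D_{i-1}^\top\xi_i)^2.$$

For $j>m$ let $x_j=D_{j-1}^\top\xi_j$ if $b|D_i|\le\delta$ and $|Q_i|\le1/\epsilon$ for all $m\le i<j$, and let $x_j=0$ otherwise. Lemma 3, applied to these scalars, defines a standard normal pivot $Z_n$.

Let $\nu$ be the first $j>m$ with $b|D_j|>\delta$, $|Q_j|>1/\epsilon$ or $[Q]_j>1-\epsilon$, with $\nu=n$ if there is none. In (6.4) we have $M\le2+|W|+1/\epsilon$ and $\delta/\epsilon^4=\epsilon$. So under any law of the data

$$Z_n=Q_\nu+AW+o_p(1),\qquad A^2=1-[Q]_\nu.\tag{7.2}$$

Now let the vectors be i.i.d. and assume (A1)–(A3). Let $\rho$ bound the eigenvalues of $V$, so that $|\theta|^2\le\rho$. Put $\sigma^2=\operatorname{trace}(V^2)$ and $\gamma=n|\theta|^2/\sigma$. The average defining $\hat\sigma^2$ has mean $\sigma^2$ and variance at most

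$$\frac4mE[(\xi_1^\top V\xi_1)^2]+\frac4{m^2}E[(\xi_1^\top\xi_2)^4]\le4\sigma^2\Big(\frac{\rho b^2}m+\frac{b^4}{m^2}\Big)=o(\sigma^2).$$

Hence $\hat\sigma/\sigma=1+o_p(1)$.

Let $\zeta_j=\xi_j-\theta$ and $U^*=\sum_{i<j\le n}\zeta_i^\top\zeta_j$. The variable $(n\sigma)^{-1}\sum_j(|\xi_j|^2-\operatorname{trace}(V))$ has variance at most $\beta^2\operatorname{trace}(V)/\sigma^2\to0$. Also $\theta^\top\sum_j\zeta_j=O_p(\sqrt n|\theta|)$. Expanding the square gives

$$T_n=\frac\gamma{\sqrt2}+\frac{\sqrt2\,U^*}{n\sigma}+(1+\sqrt\gamma)\,o_p(1).\tag{7.3}$$

For $0\le l\le n-m$ let

$$Y_l=\sum_{m<i\le m+l}\zeta_i,\qquad U_l=\sum_{m<i<j\le m+l}\zeta_i^\top\zeta_j,\qquad z_l=\frac{l\sqrt\gamma}n.$$

Then $E[(U^*-U_{n-m})^2]\le mn\sigma^2$, and $U_l$ is a martingale with $E[(U_{l'}-U_l)^2]\le|l'-l|n\sigma^2$. The same expansion and Doob's inequality give, uniformly in $l$,

$$\frac{\hat\sigma}\sigma Q_{m+l}=\frac{z_l^2}{\sqrt2}+\frac{\sqrt2\,U_l}{n\sigma}+(1+z_l)\,o_p(1),\qquad\max_l\frac{|U_l|}{n\sigma}=O_p(1).\tag{7.4}$$

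Doob's inequality and (A3) also give $\max_l|Y_l|=O_p(\sqrt n\sigma)$. Hence, for every fixed $z$,

$$\max_{z_l\le z}|Q_{m+l}|=O_p(1),\qquad\max_{z_l\le z}b|D_{m+l}|=O_p(\beta)=o_p(\delta).\tag{7.5}$$

By passing to subsequences we may assume that $\gamma$ is bounded or tends to infinity.

*Suppose $\gamma$ is bounded.* By (7.5), with probability tending to one $x_j=D_{j-1}^\top\xi_j$ for all $j>m$. The dispersion matrix $\Omega$ of $V^{1/2}\zeta_1$ satisfies $\operatorname{trace}(\Omega)=\sigma^2+O(1)$ and $\operatorname{trace}(\Omega^2)\le\rho^2\sigma^2$. Therefore

$$\operatorname{Var}(|V^{1/2}Y_l|^2)\le2l^2\operatorname{trace}(\Omega^2)+lE[|V^{1/2}\zeta_1|^4]\le2n^2\rho^2\sigma^2+4n\rho b^2\sigma^2=o(n^2\sigma^4).$$

Moreover $l^2\theta^\top V\theta\le\rho\gamma n\sigma=o(n\sigma^2)$. It follows that $E\big[\big||V^{1/2}(l\theta+Y_l)|^2-l\sigma^2\big|\big]=o(n\sigma^2)$ uniformly in $l$. Thus, for $0<t\le1$,

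$$\sum_{m<j\le tn}E[x_j^2\mid\mathcal F_{j-1}]=\sum_{m<j\le tn}D_{j-1}^\top VD_{j-1}+o_p(1)=t^2+o_p(1).$$

The martingale with differences $x_j^2-E[x_j^2\mid\mathcal F_{j-1}]$ has predictable variation $O_p(\delta^2)$ and is therefore $o_p(1)$. Hence $[Q]_{\lfloor tn\rfloor}=t^2+o_p(1)$. This shows $\nu/n=1+o_p(1)$ and $A=o_p(1)$.

Doob's inequality for the increments of $U_l$ over $l\ge t(n-m)$, with $t$ close to 1, now gives $U_{\nu-m}-U_{n-m}=o_p(n\sigma)$. Comparing (7.3) with (7.4) yields $Q_\nu-T_n=o_p(1)$. By (7.2), $Z_n-T_n=o_p(1)$. This case includes $\theta=0$.

*Suppose $\gamma\to\infty$.* Then $T_n\to\infty$ in probability by (7.3). Fix $z>0$ and let $l$ be the largest integer with $z_l\le z$, so that $l=o(n)$. We have

$$E\Big[\frac{\hat\sigma^2}{\sigma^2}[Q]_{m+l}\Big]\le\frac{2l(\rho l^2|\theta|^2+l\sigma^2)}{n^2\sigma^2}\le\frac{2\rho z^2}\sigma+\frac{2l^2}{n^2}\to0.$$

With (7.5) this gives $P(\nu>m+l)\to1$. As $z$ is arbitrary, $z_{\nu-m}\to\infty$ in probability. By (7.4) and (7.2), $Q_\nu$ and $Z_n$ tend to infinity in probability. This proves (1.2). □

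**Proof of Theorem 4.** Apply Lemma 4 with $B=(z_\alpha,\infty)$. It gives

$$E[M_j^2]=E[M_{j-1}^2]+E[|a_j|^2]\le(1+b^{-2})E[M_{j-1}^2],$$

so that $E[M_n^2]\le\alpha^2\exp(n/b^2)$. Since $Z_n$ is standard normal and $Z_n-T_n=o_p(1)$, we have $\mathbf 1[Z_n>z_\alpha]-\mathbf 1[T_n>z_\alpha]=o_p(1)$. As $T_n$ is $\mathcal F_n$-measurable, it follows that $M_n-\mathbf 1[T_n>z_\alpha]=o_p(1)$ and $E[M_n^2]\to\alpha$. Hence $\liminf n/b^2\ge\log(1/\alpha)$ for every $\alpha\in(0,1)$, which is (B). □
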